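# THE POLYAK-ŁOJASIEWICZ INEQUALITY IS NECESSARY BEYOND LINEAR RATES AND BEYOND GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Polyak-Łojasiewicz (PL) inequality is known to be necessary for gradient descent to reduce the error by a fixed factor at every step. We show that for $C^4$ objectives it is already necessary, around every minimizer, for a worst-case error $o(k^{-2})$. This holds for gradient descent, the heavy-ball method and stochastic gradient descent under interpolation, and with $o(k^{-4})$ for Nesterov's method. No convexity, analyticity or growth condition is assumed. For gradient descent we find the sharp threshold in every Hölder class between $C^2$ and $C^4$. We also characterize PL by convergence whose rate and constants depend arbitrarily on the starting point.

## 1 INTRODUCTION AND BACKGROUND

Throughout, $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, a finite infimum $f^*$ and a set of minimizers $X^*$. Gradient descent (GD) is the iteration

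$$x_{k+1}=x_k-\eta\nabla f(x_k),\qquad 0<\eta<2/L. \tag{1}$$

With $K=2\eta/(2-\eta L)$, the descent lemma gives

$$\|x_{k+1}-x_k\|^2\le K\big(f(x_k)-f(x_{k+1})\big),\qquad \|\nabla f(x)\|^2\le 2L(f(x)-f^*). \tag{2}$$

The function is *PL on a set* if, for some $\mu>0$ and all $x$ in that set,

$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*). \tag{3}$$

It is *PL around* $x^*\in X^*$ if it is PL on a neighborhood of $x^*$. A minimizer is *stable* if, for each of its neighborhoods, GD started close enough to the minimizer never leaves that neighborhood. The sufficiency of PL is classical.

**Proposition 1** (after Polyak, 1963). *If $f$ is PL around $x^*$, there are $\rho<1$ and an open neighborhood $U$ of $x^*$ such that GD satisfies $f(x_k)-f^*\le\rho^k(f(x_0)-f^*)$ for all $x_0\in U$. All minimizers in $U$ are stable.*

*Proof.* Let (3) hold on a ball centered at $x^*$. While the iterates are in the ball, (2) and (3) give the contraction. The steps then have total length at most $\sum_j\sqrt{K\rho^j(f(x_0)-f^*)}$. For $x_0$ near $x^*$, induction shows that the iterates never leave the ball. The same length bound gives stability. $\square$

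Theorem 5 of *Characterizing linear convergence in optimization*, cited below as CLC, is a converse. It derives PL on an open convex set $E$ from the hypothesis

$$f(x_1)-f^*\le(1-c)(f(x_0)-f^*)\quad\text{for all }x_0\in E. \tag{4}$$

This hypothesis concerns one algorithm, a geometric rate, and a single constant valid from the first step. We relax all three features. The cost is more smoothness, which Appendix B shows to be unavoidable.

**Definition 2.** *For $2<s\le3$, the class $\mathcal H^s$ consists of the $C^2$ functions whose Hessian is locally $(s-2)$-Hölder. For $3<s\le4$, it consists of the $C^3$ functions whose third derivative is locally $(s-3)$-Hölder.*

In particular, $C^4\subset\mathcal H^4$. For a function in $\mathcal H^s$, the Taylor polynomial of degree $\lceil s\rceil-1$ at $x$ approximates the function at $x+v$ within $O(\|v\|^s)$, and its gradient within $O(\|v\|^{s-1})$. Both estimates are locally uniform in $x$.

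We also need the standard Lyapunov–Schmidt reduction. Translate so that $x^*=0$ and $f^*=0$. Let $H=\nabla^2f(0)$ and $N=\ker H$, and let $P$ be the orthogonal projection onto $N$. Write $x=u+w$ with $u\in N$ and $w\in N^\perp$.

**Proposition 3.** *Let $f\in C^2$. There are $\lambda>0$, an arbitrarily small neighborhood $V=\{\|u\|<\delta_1,\ \|w\|<\delta_2\}$, and a $C^1$ map $u\mapsto\psi(u)\in N^\perp$ with graph in $V$ and $\psi(0)=0$, such that $g(u):=f(u+\psi(u))$ satisfies*

$$0\le g(u)\le f(x)\le g(u)+\frac1{2\lambda}\|\nabla f(x)\|^2\quad\text{for }x=u+w\in V. \tag{5}$$

*The function $f$ is PL around $0$ if and only if $g$ vanishes near $0$. If $f\in\mathcal H^s$, then $g\in\mathcal H^s$ and $g(u)=O(\|u\|^s)$.*

*Proof.* Near $0$, the Hessian block $f_{ww}$ is at least $\lambda I$ for some $\lambda>0$. The implicit function theorem solves $(I-P)\nabla f(u+w)=0$ by $w=\psi(u)$. Strong convexity in $w$ then gives (5). Moreover,

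$$\nabla g(u)=\nabla f(u+\psi(u)),\qquad \nabla^2g(u)=(f_{uu}-f_{uw}f_{ww}^{-1}f_{wu})(u+\psi(u)).$$

Thus $g$, $\nabla g$ and $\nabla^2g$ vanish at $0$. The second formula shows that $g$ inherits the class $\mathcal H^s$, since $\psi$ is $C^2$ when $s>3$. In that case the cubic Taylor term of $g$ also vanishes, because it is odd and $g\ge0$. Hence $g(u)=O(\|u\|^s)$.

If $g$ vanishes near $0$, then (5) is a PL inequality. Conversely, suppose that (3) holds near $0$. On a small ball we have $\|\nabla^2g\|\le\mu/2$. For small $u$, the descent lemma and (3) give

$$0\le g\big(u-\tfrac2\mu\nabla g(u)\big)\le g(u)-\tfrac1\mu\|\nabla g(u)\|^2\le-g(u).\qquad\square$$

**Contribution:** Theorem 4 shows that *every* function in $\mathcal H^s$ that fails PL at a minimizer imposes a polynomial lower bound on a broad family of algorithms. For GD the bound is $k^{-s/(s-2)}$, and this exponent is sharp. This addresses the first two questions in the conclusion of CLC, on stochastic methods and on algebraic rates. Theorem 8 removes all uniformity in the starting point, and Theorem 10 recovers the optimal local PL constant from an asymptotic rate. The appendices contain a consequence for weak-quasi-strong-convexity and examples that delimit the hypotheses.

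## 2 RELATED WORK

Abbaszadehpeivasti et al. (2023, Theorem 5) proved that (4) implies PL for $\eta=1/L$. Their result covers every $L$-smooth function, since the curvature of such a function is at least $-L$. It is the converse recorded in the retrospective of Karimi et al. (2026). Related necessity results for quadratic growth and error bounds are due to Necoara et al. (2019), Zhang (2020) and Luke et al. (2020). These results also start from a geometric rate.

For $C^2$ functions, Rebjock & Boumal (2025) showed that local PL is equivalent to the Morse–Bott property. Feehan (2020) treated the analytic case, and Amdeberhan & Ha (2026) study the Łojasiewicz exponents of the reduced analytic function. Proposition 3 is a form of this known equivalence.

The closest precedents for a gap between exponential and polynomial rates concern continuous flows of analytic functionals. Adams & Simon (1988) and Carlotto et al. (2015) construct slow solutions from the leading homogeneous term of the reduced function. Choi & Hung (2024) classify the rates of convergent solutions. For analytic gradient flows, the gap is therefore essentially known. In our setting the reduced function may have no leading term, $X^*$ may be irregular, and the algorithm may be random and have memory.

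Josz & Ouyang (2025) prove that GD can converge to any local minimum of a smooth semi-algebraic function, using Lyapunov stability. Theorem 8 also uses stability, but it needs an orbit that reaches the minimizer *slowly*. We obtain one by combining Brouwer degree with the invariant cones of stable manifold theory. The rescaling in Lemma 5 and the Hessian bound in Lemma 6 follow ideas from the analysis of nonnegative functions by Fefferman & Phong (1978).

Oracle lower bounds, such as those of Yue et al. (2023) and Masiha et al. (2026), construct hard functions within a class. Our bound applies to each fixed function that fails PL.

## 3 NECESSITY OF PL FOR ALGEBRAIC RATES AND GENERAL METHODS

We consider three families of methods. Each comes with deterministic numbers $\tau_k\ge1$.

**(M1) Methods with bounded displacement.** These are arbitrary rules, possibly randomized, such that for every starting point under consideration

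$$\mathbb E\|x_k-x_0\|^2\le\tau_k(f(x_0)-f^*).$$

**(M2) Stochastic gradient descent under interpolation.** Here $x_{j+1}=x_j-\eta_jG_j$ with deterministic steps $0\le\eta_j\le1/\beta$. Conditionally on the past,

$$\mathbb E_j\, G_j=\nabla f(x_j),\qquad \mathbb E_j\|G_j\|^2\le2\beta(f(x_j)-f^*).$$

We set $\tau_k=1+\sum_{j<k}\eta_j$.

**(M3) Nesterov's method.** Here $x_{-1}=x_0$ and

$$y_j=x_j+m_j(x_j-x_{j-1}),\qquad x_{j+1}=y_j-\eta\nabla f(y_j),$$

with $0<\eta\le1/L$ and arbitrary $m_j\in[0,1]$. We set $\tau_k=k^2$.

**Remark:** Write $d_j=x_j-x_{j-1}$. Suppose that some $W_j\ge0$ satisfy $W_0=f(x_0)-f^*$ and $\mathbb E\|d_{j+1}\|^2\le K'\,\mathbb E[W_j-W_{j+1}]$. Then Cauchy–Schwarz gives (M1) with $\tau_k=1+K'k$. The choice $W_j=f(x_j)-f^*$ covers GD, Armijo line search with bounded steps, and the proximal point method.

The heavy-ball method $d_{j+1}=md_j-\eta\nabla f(x_j)$, with $d_0=0$, $0\le m<1$ and $0<\eta<2(1-m)/L$, is also covered. Use its standard energy $W_j=f(x_j)-f^*+\frac m{2\eta}\|d_j\|^2$. The descent lemma and Young's inequality give $1/K'=(1-m)/\eta-L/2$.

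Family (M2) includes mini-batch sampling from an average of $\beta$-smooth losses with a common minimizer, the setting of Bassily et al. (2018).

The following is our main result.

**Theorem 4.** *Let $f\in\mathcal H^s$ with $2<s\le4$, and let $E$ be open. Suppose that $f$ is not PL around some $x^*\in X^*\cap E$. For every method of type (M1), (M2) or (M3), there is $c>0$ with the following property. For every $k\ge1$ there is $x_0\in E$ such that, with probability at least $1/2$,*

$$f(x_k)-f^*\ge c\,\tau_k^{-s/(s-2)}\qquad\text{and}\qquad \operatorname{dist}(x_k,X^*)\ge c\,\tau_k^{-1/(s-2)}.$$

In the proof and its two lemmas, we normalize $x^*=0$ and $f^*=0$. The first lemma says that a failure of PL creates a plateau of radius $r$ and height of order $r^s$ at *every* small scale.

**Lemma 5.** *Under the hypotheses of Theorem 4, there are $b>0$ and $r_0\in(0,1]$ such that, for every $r\in(0,r_0]$, some $x\in E$ with $\|x\|\le1$ satisfies*

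$$f(x)=2br^s,\qquad f(y)\ge br^s\quad\text{whenever }\|y-x\|\le r.$$

*Proof.* Apply Proposition 3 with $V$ contained in $E$ and in the unit ball, and put $\delta=\delta_1/4$. Choose $B>0$ such that $g(u)\le B\|u\|^s$ for $\|u\|\le3\delta$. Since PL fails, there is $v\in N$ with $\|v\|<\delta$ and $g(v)>0$. Let $d>0$ be the distance from the compact set $\{u+\psi(u):\|u\|\le2\delta\}$ to the complement of $V$.

Fix $0<t<\min(\delta,d)$ with $Bt^s<g(v)$. The function

$$M(z)=\max\{g(u):u\in N,\ \|u-z\|\le t\}$$

is continuous on the segment $[0,v]$, and $M(0)\le Bt^s<M(v)$. Hence $M(z)=Bt^s$ for some $z$ on this segment.

Consider $h(\xi)=t^{-s}g(z+t\xi)$ for $\xi\in N$ with $\|\xi\|\le2$. Let $Q$ be its Taylor polynomial at $0$ of degree $\lceil s\rceil-1$. Since $g\in\mathcal H^s$, both $|h-Q|$ and $\|\nabla h-\nabla Q\|$ are bounded by a constant $C$ independent of $t$ and $z$.

On the unit ball we have $0\le h\le B$, so $|Q|\le B+C$ there. All norms on the polynomials of degree at most three are equivalent. Therefore $\|\nabla h\|\le C_1$ on $\{\|\xi\|\le2\}$, with $C_1$ independent of $t$ and $z$.

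Choose $\xi_0$ in the closed unit ball with $h(\xi_0)=B$, and put $\gamma=\min(1,B/(2C_1))$. Then $h\ge B/2$ within distance $\gamma$ of $\xi_0$. Set $u_0=z+t\xi_0$ and $x=u_0+\psi(u_0)$, so that $f(x)=Bt^s$.

If $\|y-x\|\le\gamma t$, then $y\in V$ and $\|Py-u_0\|\le\gamma t$. By (5),

$$f(y)\ge g(Py)\ge Bt^s/2.$$

This proves the lemma with $r=\gamma t$ and $b=B/(2\gamma^s)$. $\square$

The second lemma extracts a substitute for convexity from nonnegativity.

**Lemma 6.** *Let $f\in\mathcal H^s$ be nonnegative. There is $C$ such that, for $\|x\|\le2$ and $\|y-x\|\le1$,*

$$\langle\nabla f(y),y-x\rangle\ge f(y)-\tfrac43f(x)-C\|y-x\|^s. \tag{6}$$

*If also $f(x)\le1$, then*

$$\nabla^2f(x)\succeq-Cf(x)^{(s-2)/s}I. \tag{7}$$

*Proof.* Every polynomial $Q$ of degree at most three satisfies

$$Q'(1)-Q(1)+\tfrac43Q(0)=\tfrac1{12}\big(Q(3)+3Q(-1)\big),$$

as one checks on the monomials. Let $v=y-x$ and $\varphi(t)=f(x+tv)$. On $[-1,3]$, Taylor's theorem approximates $\varphi$ and $\varphi'$ by such a $Q$ and $Q'$ within $O(\|v\|^s)$. Since $\varphi(3)$ and $\varphi(-1)$ are nonnegative, (6) follows.

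Similarly, for $\|v\|\le1$,

$$0\le f(x+v)+f(x-v)\le2f(x)+\langle\nabla^2f(x)v,v\rangle+O(\|v\|^s).$$

If $f(x)>0$, taking $\|v\|^s=f(x)$ gives (7). If $f(x)=0$, then $x$ is a minimizer and its Hessian is positive semidefinite. $\square$

*Proof of Theorem 4.* Let $\varepsilon\in(0,r_0]$ be a small constant independent of $k$, and put

$$r=\varepsilon\,\tau_k^{-1/(s-2)},\qquad\text{so that}\qquad\tau_kr^{s-2}=\varepsilon^{s-2}.$$

Start at the point $x_0$ given by Lemma 5 for this $r$. It suffices to prove that

$$\mathbb P\big(\|x_k-x_0\|>r/2\big)\le1/2. \tag{8}$$

Indeed, on the complementary event, $f(x_k)\ge br^s$ and $\operatorname{dist}(x_k,X^*)\ge r/2$.

*Case (M1).* By Markov's inequality, the probability in (8) is at most $8b\tau_kr^{s-2}=8b\varepsilon^{s-2}$. This is at most $1/2$ for small $\varepsilon$.

*Case (M2).* Let $\sigma$ be the first index $j$ with $\|x_j-x_0\|>r/2$. On the event $\{j<\sigma\}$, inequality (6) gives $\langle\nabla f(x_j),x_j-x_0\rangle\ge f(x_j)-C'r^s$, where $C'=C+8b/3$. On this event, using $\beta\eta_j\le1$,

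$$\begin{aligned}\mathbb E_j\|x_{j+1}-x_0\|^2&\le\|x_j-x_0\|^2-2\eta_j\big(f(x_j)-C'r^s\big)+2\beta\eta_j^2f(x_j)\\&\le\|x_j-x_0\|^2+2C'\eta_jr^s.\end{aligned}$$

Summing gives $\mathbb E\|x_{\min(k,\sigma)}-x_0\|^2\le2C'\tau_kr^s$. Thus $\mathbb P(\sigma\le k)\le8C'\varepsilon^{s-2}$, which proves (8) for small $\varepsilon$.

*Case (M3).* Put $W_j=f(x_j)+\|d_j\|^2/(2\eta)$ and $\kappa=C(8b)^{(s-2)/s}r^{s-2}$, with $C$ from (7). Since $kr^{s-2}\le\varepsilon^{s-2}$, we can fix $\varepsilon$ so that

$$(1+\eta\kappa)^k\le2,\qquad 8br^s\le1,\qquad 8\eta b\,\varepsilon^{s-2}\le1/4.$$

We prove by induction that $W_j\le(1+\eta\kappa)^jW_0$ for $j\le k$. Suppose this holds up to some $j<k$. For $i\le j$ we then have $W_i\le4br^s$ and $\|d_i\|^2\le8\eta br^s$. Consequently, the distances from $x_j$ and $y_j$ to $x_0$ are at most

$$k\sqrt{8\eta br^s}=r\sqrt{8\eta b\,\varepsilon^{s-2}}\le r/2. \tag{9}$$

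On the segment $[x_j,y_j]$, the descent lemma and (2) give

$$f\le2f(x_j)+L\|d_j\|^2\le2W_j\le8br^s.$$

By (7), $\nabla^2f\succeq-\kappa I$ on this segment. Now use $f(x_{j+1})\le f(y_j)-\frac\eta2\|\nabla f(y_j)\|^2$ and expand $d_{j+1}=y_j-x_j-\eta\nabla f(y_j)$:

$$\begin{aligned}W_{j+1}&\le f(y_j)+\langle\nabla f(y_j),x_j-y_j\rangle+\frac{\|y_j-x_j\|^2}{2\eta}\\&\le f(x_j)+\Big(\frac\kappa2+\frac1{2\eta}\Big)\|d_j\|^2\le(1+\eta\kappa)W_j.\end{aligned}$$

This completes the induction. The bound (9) then applies to $x_k$ as well, proving (8). $\square$

To state the resulting converse, define the worst-case error

$$e_k(E)=\sup_{x_0\in E}\mathbb E[f(x_k)-f^*].$$

**Corollary 7.** *Let $f\in\mathcal H^s$ and let $E$ be open. Suppose that some method of type (M1), (M2) or (M3) satisfies*

$$\liminf_{k\to\infty}\ \tau_k^{s/(s-2)}e_k(E)=0.$$

*Then $f$ is PL around every minimizer in $E$. If the method stays fixed when started at a critical point, then $f$ is PL on every compact subset of $E$.*

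*In particular, for GD on $f\in C^4$ and $x^*\in X^*$, the following are equivalent:*

1. *$f$ is PL around $x^*$.*
2. *$e_k(E)$ decays geometrically for some neighborhood $E$ of $x^*$.*
3. *$\liminf_k k^2e_k(E)=0$ for some neighborhood $E$ of $x^*$.*

*Proof.* If PL failed at a minimizer in $E$, Theorem 4 would give $e_k(E)\ge\frac c2\tau_k^{-s/(s-2)}$ for all $k$. This proves the first claim.

If critical points are fixed, then $\liminf e_k(E)=0$ forces every critical point in $E$ to be a minimizer. Near every other point of $E$, the ratio $\|\nabla f\|^2/(f-f^*)$ is continuous and positive. Thus (3) holds locally throughout $E$, and a finite cover gives the second claim. The equivalence follows with Proposition 1. $\square$

**Remark:** The exponents are sharp for GD, which belongs to (M1), and also to (M2) when $\eta\le1/L$. Take $f(x)=|x|^s$ near $[-1,1]$, with a smooth nonnegative cut-off outside, and a small step $\eta<1/s$. This function is in $\mathcal H^s$ and is not PL around $0$. For $0<|x_0|\le1$,

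$$|x_{k+1}|^{2-s}=|x_k|^{2-s}\big(1-\eta s|x_k|^{s-2}\big)^{2-s}\ge|x_k|^{2-s}+\eta s(s-2).$$

Hence $|x_k|=O(k^{-1/(s-2)})$ and $f(x_k)=O(k^{-s/(s-2)})$, uniformly in $x_0$. The case $s=4$ shows that further smoothness cannot improve the threshold $k^{-2}$.

Some restriction on the method is also necessary. On $x^4$, Polyak's unbounded step size gives $x_{k+1}=\frac34x_k$. Davis et al. (2024) develop this phenomenon much further.

## 4 NECESSITY OF PL WITHOUT UNIFORM CONSTANTS

Corollary 7 takes a supremum over starting points. For GD, we now allow every trajectory its own rate and its own constants.

**Theorem 8.** *Let $f\in C^2$ and $x^*\in X^*$, and fix a step size in (1). The following are equivalent:*

1. *$f$ is PL around $x^*$.*
2. *There is a neighborhood $U$ of $x^*$ in which all minimizers are stable, and $\limsup_k(f(x_k)-f^*)^{1/k}<1$ for each $x_0\in U$.*

*If $f\in\mathcal H^s$, they are also equivalent to:*

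3. *There is a neighborhood $U$ of $x^*$ in which all minimizers are stable, and $f(x_k)-f^*=o(k^{-s/(s-2)})$ for each $x_0\in U$.*

*Proof.* Proposition 1 shows that the first statement implies the others. Assume statement 2 or 3, and suppose that PL fails. We use the normalization and notation of Proposition 3. Note that $N\ne\{0\}$.

*Step 1: an invariant cone.* Write the GD map as $T(x)=Ax+R(x)$, where $A=I-\eta H$ and $R(x)=o(\|x\|)$. The matrix $A$ is the identity on $N$ and has norm $a<1$ on $N^\perp$. Choose a closed ball $\mathcal B\subset U\cap V$, centered at $0$, on which $\|R(x)\|\le\frac{1-a}4\|x\|$.

Let $\Gamma=\{u+w:\|w\|\le\|u\|\}$. For $x\in\Gamma\cap\mathcal B$, write $T(x)=u^++w^+$. Since $\|x\|\le2\|u\|$,

$$\|u^+-u\|\le\tfrac{1-a}2\|u\|,\qquad\|w^+\|\le\tfrac{1+a}2\|u\|\le\|u^+\|. \tag{10}$$

By stability of $0$, there is a closed ball $D$ in $N$, centered at $0$, whose orbits stay in $\mathcal B$. By (10), they also stay in $\Gamma$.

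*Step 2: uniform convergence.* The orbit of $x\in D$ has a cluster point $\pi(x)\in\Gamma\cap\mathcal B$. This point is a minimizer, since the function values tend to zero. It is stable, so the whole orbit converges to it.

Given $\varepsilon>0$, choose an open neighborhood of $\pi(x)$ whose orbits stay within $\varepsilon$ of $\pi(x)$. It contains $T^k(x)$ for some $k$, and hence $T^k(y)$ for all $y\in D$ near $x$. For these $y$ and all $j\ge k$, we have $\|T^j(y)-\pi(y)\|\le2\varepsilon$. By compactness, $T^k\to\pi$ uniformly on $D$. In particular, $\pi$ is continuous.

*Step 3: an orbit in the cone converges to $0$.* Suppose that $\pi\ne0$ on the boundary sphere $\partial D$. Since $\pi$ takes values in $\Gamma$, also $P\pi\ne0$ on $\partial D$.

Consider $F_k=PT^k:D\to N$, so that $F_0$ is the identity. By (10), on $\partial D$ we have $F_k\ne0$ and $\|F_{k+1}-F_k\|\le\frac12\|F_k\|$. Straight-line homotopies show that every $F_k$ has Brouwer degree one at $0$. By uniform convergence, so does $P\pi$.

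Therefore $P\pi(D)$ contains a neighborhood of $0$ in $N$. But (5) gives $0\le g(P\pi(x))\le f(\pi(x))=0$. So $g$ vanishes near $0$ and PL holds, a contradiction.

We conclude that some orbit $x_k=u_k+w_k$ starting on $\partial D$ converges to $0$. It lies in $\Gamma$ and has $u_k\ne0$. Since $R(x_k)=o(\|u_k\|)$,

$$\|u_{k+1}\|/\|u_k\|\to1. \tag{11}$$

Under statement 2, the bound $\|x_k\|\le\sum_{j\ge k}\sqrt{Kf(x_j)}$ decays geometrically. This contradicts (11).

*Step 4: the algebraic rate.* It remains to treat statement 3. We first show that

$$\|P\nabla f(x_k)\|=O(\|u_k\|^{s-1}). \tag{12}$$

For $s\le3$, this follows from Taylor's theorem and $PH=0$. For $s>3$, we have $R(x)=O(\|x\|^2)$. Thus $t_k=\|w_k\|/\|u_k\|^2$ satisfies

$$t_{k+1}\le(at_k+C)\,\|u_k\|^2/\|u_{k+1}\|^2.$$

By (11) and $a<1$, the sequence $t_k$ is bounded.

Since $f\ge0$ and its quadratic term vanishes on $N$, its cubic term vanishes on $N$ too. By polarization, the third derivative of $f$ at $0$ vanishes on $N\times N\times N$. Taylor's theorem now gives $\|P\nabla f(x)\|=O(\|w\|\|x\|+\|x\|^{s-1})$. This proves (12), because $\|w_k\|=O(\|u_k\|^2)$ and $s\le4$.

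By (12), $\|u_{k+1}\|\ge\|u_k\|(1-C\|u_k\|^{s-2})$. Hence $\|u_{k+1}\|^{2-s}\le\|u_k\|^{2-s}+C'$ for large $k$, and so $\|x_k\|\ge ck^{-1/(s-2)}$.

On the other hand, (2) and Cauchy–Schwarz give $\|x_{2m}-x_m\|^2\le Kmf(x_m)$. Statement 3 therefore implies

$$\|x_k\|\le\sum_{i\ge0}\sqrt{K\,2^ik\,f(x_{2^ik})}=o\big(k^{-1/(s-2)}\big),$$

a contradiction. $\square$

For many objectives, stability is automatic.

**Corollary 9.** *Let $f\in C^4$ be convex, real analytic, or definable in an o-minimal structure. If GD satisfies $f(x_k)-f^*=o(k^{-2})$ from each point of an open set $E$, then $f$ is PL on every compact subset of $E$.*

*Proof.* For convex $f$, the GD map is nonexpansive, so minimizers are stable. In the other cases, $f$ has the Kurdyka–Łojasiewicz property (Kurdyka, 1998). A global minimizer with this property is stable for sequences that satisfy sufficient decrease and $\|\nabla f(x_{k+1})\|\le C\|x_{k+1}-x_k\|$ with fixed constants (Attouch et al., 2013, Section 2). GD satisfies the first condition by (2), and the second with $C=L+1/\eta$.

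Theorem 8 now gives PL around each minimizer in $E$. There are no other critical points in $E$, so the covering argument of Corollary 7 applies. $\square$

The results so far do not identify the PL constant. Near the optimal value, it can be read from the asymptotic rate of a single trajectory.

**Theorem 10.** *Let $f\in C^2$ have a uniformly continuous Hessian on a closed convex set $\Omega$. Let $0<q<1$ and $0<\mu<(1-q)/\eta$. There is $\Delta>0$ such that (3) holds at every $x_0$ with $f(x_0)-f^*\le\Delta$ whose GD iterates stay in $\Omega$ and satisfy*

$$\limsup_k(f(x_k)-f^*)^{1/k}\le q^2.$$

*Proof.* Put

$$\nu=1-\eta\mu,\qquad q_1=\frac{q+\nu}2,\qquad\gamma=\frac{q_1^2-q^2}{2n+2},\qquad\varepsilon=\min\Big(\frac{\gamma^2}3,\ \nu-q_1\Big).$$

Choose $\delta>0$ such that $\eta\|\nabla^2f(y)-\nabla^2f(z)\|\le\varepsilon$ for all $y,z\in\Omega$ within distance $\delta$ of each other. Set $\Delta=\mu^2\delta^2/(8L)$.

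By (2), the trajectory converges to a minimizer $z\in\Omega$. Let $A=I-\eta\nabla^2f(z)$, so that $\|A\|\le1$. Divide $[q^2,q_1^2]$ into $n+1$ equal intervals. One of them has no eigenvalue of $A^2$ in its interior; call its midpoint $\omega$. The quadratic form $Q(v)=\|Av\|^2-\omega\|v\|^2$ satisfies

$$Q(Av)-\omega Q(v)=\|(A^2-\omega I)v\|^2\ge\gamma^2\|v\|^2.$$

If $\|B-A\|\le\varepsilon$, then $|Q(Bv)-Q(Av)|\le3\varepsilon\|v\|^2$, and hence $Q(Bv)\ge\omega Q(v)$.

Write $v_j=\nabla f(x_j)$. Let $k$ be the least index such that $\|x_j-z\|\le\delta$ for all $j\ge k$. For these $j$, averaging the Hessian over $[x_j,x_{j+1}]$ gives $v_{j+1}=B_jv_j$ with $\|B_j-A\|\le\varepsilon$.

If $Q(v_j)>0$ for some $j\ge k$, then $2L(f(x_i)-f^*)\ge Q(v_i)\ge\omega^{i-j}Q(v_j)$ for all $i\ge j$. This is impossible because $\omega>q^2$. Hence, for $j\ge k$,

$$\|Av_j\|\le q_1\|v_j\|,\qquad\|v_{j+1}\|\le\nu\|v_j\|.$$

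All gradients along the trajectory have norm at most $\sqrt{2L\Delta}$. If $k>0$, it follows that

$$\|x_{k-1}-z\|\le\eta\sqrt{2L\Delta}\,\Big(1+\frac1{1-\nu}\Big)\le\delta,$$

contrary to the minimality of $k$. So $k=0$. Finally, Taylor's theorem gives

$$f(x_j)-f(x_{j+1})\le\tfrac\eta2\big((1+\varepsilon)\|v_j\|^2+\langle Av_j,v_j\rangle\big)\le\tfrac\eta2(1+\nu)\nu^{2j}\|v_0\|^2.$$

Summing over $j$ yields $f(x_0)-f^*\le\eta\|v_0\|^2/(2(1-\nu))=\|v_0\|^2/(2\mu)$. $\square$

**Remark:** The quadratic $f(x)=\frac{1-q}{2\eta}x^2$ shows that $(1-q)/\eta$ cannot be increased. With $1-c=q^2$, Theorem 5 of CLC gives the smaller constant $(1-q^2)/(\eta(2+3\eta L))$, although on all of $E$.

## 5 CONCLUSION

Near a minimizer of a $C^4$ function, the worst-case error of GD either decays geometrically or stays above a multiple of $k^{-2}$. The PL inequality decides which case occurs. We leave the following questions open.

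- Is the exponent for (M3) sharp? We proved sharpness only for GD. The exponent agrees with the rate of Aujol et al. (2019) for the continuous Nesterov dynamics on $|x|^s$.
- Can coercivity, together with linear convergence from every point, replace stability in Theorem 8?
- Does Theorem 8 have an almost-sure counterpart for stochastic gradient descent?

## REFERENCES

- CLC. *Characterizing linear convergence in optimization: Polyak-Łojasiewicz inequality and weak-quasi-strong-convexity.* Manuscript.
- H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optim. Lett.* 17, 2023.
- D. Adams, L. Simon. Rates of asymptotic convergence near isolated singularities of geometric extrema. *Indiana Univ. Math. J.* 37, 1988.
- T. Amdeberhan, T. H. Ha. Optimal Łojasiewicz–Simon exponents and the intrinsic singularities of analytic functionals. arXiv:2609.29918, 2026.
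- H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
- J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29, 2019.
- R. Bassily, M. Belkin, S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
- A. Carlotto, O. Chodosh, Y. Rubinstein. Slowly converging Yamabe flows. *Geom. Topol.* 19, 2015.
- B. Choi, P.-K. Hung. Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510, 2024.
- D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
- P. Feehan. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. *Calc. Var. PDE* 59, 2020.
- C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75, 1978.
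- C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165, 2025.
- H. Karimi, J. Nutini, M. Schmidt. The Polyak-Łojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- D. R. Luke, M. Teboulle, N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Program.* 180, 2020.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.
- I. Necoara, Y. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175, 2019.
- B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* 3, 1963.
- Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2025. arXiv:2303.00096.
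- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.
- H. Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. *Math. Program.* 180, 2020.

## A A COROLLARY ABOUT DISTANCES

Theorem 9 of CLC derives weak-quasi-strong-convexity (WQSC) from a one-step contraction of distances at all small step sizes, assuming that $X^*$ is convex. Locally, for $f\in C^4$, a uniform rate $o(k^{-1/2})$ at one step size suffices, and $X^*$ need not be convex.

**Corollary 11.** *Let $f\in\mathcal H^s$ and let $E$ be open. Suppose that a method of type (M1), (M2) or (M3) satisfies*

$$\liminf_k\ \tau_k^{1/(s-2)}\sup_{x_0\in E}\mathbb E\operatorname{dist}(x_k,X^*)=0.$$

*Then, near each minimizer in $E$, there is $\mu>0$ such that*

$$f(x)-f^*\le\langle\nabla f(x),x-x_p\rangle-\tfrac\mu2\|x-x_p\|^2$$

*for every nearest minimizer $x_p$ of $x$. This is the WQSC inequality with $a=1$.*

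*Proof.* Theorem 4 gives PL around each $x^*\in X^*\cap E$. The rest is the usual Morse–Bott argument; compare Rebjock & Boumal (2025).

By Proposition 3 and strong convexity in $w$, the set $X^*$ is locally the graph of $\psi$. At a point $z$ of this graph, the tangent space has dimension $\dim N$ and lies in $\ker\nabla^2f(z)$. Since $f_{ww}\succeq\lambda I$, the remaining $n-\dim N$ eigenvalues of $\nabla^2f(z)$ are at least $\lambda$.

For $x$ near $x^*$, the point $x_p$ lies on the graph, and $v=x-x_p$ is normal to it. As $x\to x^*$,

$$\langle\nabla f(x),v\rangle-(f(x)-f^*)=\tfrac12\langle\nabla^2f(x_p)v,v\rangle+o(\|v\|^2)\ge\tfrac\lambda4\|v\|^2.$$

Take $\mu=\lambda/2$. $\square$

## B THREE EXAMPLES ABOUT THE HYPOTHESES

**A Lipschitz gradient is not enough.** Let $a_j=4^{-j^2}$, $I_j=[a_j,2a_j]$ and $c_j=3a_j/2$ for $j\ge1$. Define an odd function $h$ as follows. For $x\ge0$ outside the interiors of the $I_j$, set $h(x)=x$. Set $h(c_j)=c_j/j$, and interpolate linearly on both halves of $I_j$.

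Then $f(x)=\int_0^xh$ has a $4$-Lipschitz gradient, and $x/j\le h(x)\le x$ on $I_j$. Since $f(c_j)\ge\int_{a_j/2}^{a_j}x\,dx=3a_j^2/8$, we have $f'(c_j)^2/f(c_j)\le6/j^2$. So PL fails around $0$.

Run GD with $\eta=1/4$ from $x_0\in(0,1]$. A step outside the intervals multiplies $x$ by $3/4$. A step in $I_j$ multiplies it by at most $1-1/(4j)$, so the orbit spends $O(j)$ steps there. It therefore falls below $4^{-J^2}$ within $O(J^2)$ steps, uniformly in $x_0$. By symmetry, $e_k((-1,1))$ decays geometrically, and $0$ is stable. Thus Corollary 7 and Theorem 8 do not extend to all $L$-smooth functions, even for geometric rates.

In the next two examples, we multiply the stated function by a smooth nonnegative cut-off equal to one near $[-1,1]^2$, and take $\eta$ small. In both, the Hessian vanishes at the origin while the function is not locally constant. By Proposition 3, PL fails there.

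**Stability cannot be removed from Theorem 8.** Let $f(x,y)=\frac12x^2\phi(y)$, where $\phi(y)=e^{-1/y^2}(2+\sin y^{-4})$ and $\phi(0)=0$. The function $\phi$ is smooth and even, and its critical points accumulate at $0$. GD reads

$$x^+=(1-\eta\phi(y))x,\qquad y^+=y-\tfrac\eta2x^2\phi'(y).$$

The second map is increasing in $y$ and fixes every critical point of $\phi$. An orbit starting near the origin with $y_0\ne0$ therefore keeps $y_k$ between two critical points of the same sign. So $\inf_k\phi(y_k)>0$, and the orbit converges linearly in value. Points with $y_0=0$ are already minimizers. Hence every nearby orbit converges linearly.

**"Each starting point" cannot become "almost every starting point" in Theorem 8.** Let $f(x,y)=\frac12x^2y^2$. The minimizers near the origin are stable by analyticity. With $z=xy$ and $D=x^2-y^2$, one GD step gives

$$|z^+|=|z|(1-\eta x^2)(1-\eta y^2)\le|z|-\eta z^2,\qquad D^+=(1-\eta^2z^2)D.$$

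Hence $\sum_kz_k^2<\infty$. If $D_0\ne0$, it follows that $\inf_k|D_k|=c>0$, and then $|z_{k+1}|\le(1-\eta c)|z_k|$. So GD converges linearly from every point of $[-1,1]^2$ off the two diagonals.
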